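\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\f}{\frac}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\allowdisplaybreaks

\title{Largest singular values of deformed random band matrices;\\ outliers below the classical threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=(R+X)/\sqrt{c_n}$. Here $X$ is an $n\times n$ periodic band matrix with $c_n$ iid standardized entries per row which satisfy the Poincar\'e inequality, $(\log n)^2\ll c_n\ll n$, and $R$ is a deterministic band matrix of the same width with $\|R\|=O(\sqrt{c_n})$. We show that singular values of $Y$ separate from the Marchenko-Pastur edge $2$ even when $R/\sqrt{c_n}$ is an arbitrarily small fixed positive multiple of the projection onto $c_n$ consecutive coordinates. This does not happen with full noise. For every $R$ as above we determine $\|Y\|-2$ up to constant factors and an error $o(1)$. For subcritical deformations of strength $\eps$, in the limit $n\to\infty$ followed by $\eps\to0$, the largest possible excess is $(3\eps/2)^{4/3}$. It is attained when $R$ is confined to a block of size $O(c_n)$, and then we compute the distribution of the outliers. At the critical norm the exponent is $4/5$. On the $d$-dimensional torus, the projection example has outliers at every strength if and only if $d\le4$.
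\end{abstract}

\section{Introduction}

A deterministic matrix plus a random band matrix is a natural model for a signal, or a Hamiltonian, which is perturbed by noise of finite range. It is a basic question to what extent such noise acts like a full matrix of iid entries.

For full noise, Dozier and Silverstein \cite{DS} found an integral equation for the limiting empirical spectral distribution (ESD) of $\f1n(R+X)(R+X)^*$. This equation also locates the extreme eigenvalues, by the work of Bai and Silverstein \cite{BS} and Capitaine \cite{Cap}. A deformation of small rank creates outliers only if its norm exceeds a threshold, as in the transition of Baik, Ben Arous and P\'ech\'e (BBP) \cite{BBP}.

Jana and Soshnikov \cite{JS} studied the equation of \cite{DS} for $Y=(R+X)/\sqrt{c_n}$, where $R$ and $X$ are both band matrices with $c_n$ entries per row. Write $A=R/\sqrt{c_n}$. Their theorem for $R=0$, together with the Hoffman-Wielandt inequality, shows that the ESD of $YY^*$ tends to the Marchenko-Pastur law on $[0,4]$ whenever $\tr AA^*=o(n)$. For the norm they give the estimate $\E\|YY^*\|=O(c_n)$ \cite[Lemma 7.2]{JS}. In this article we ask whether their comparison with full noise can be strengthened so as to describe the largest singular values. We show that it cannot, even if $R$ is arbitrarily weak and occupies a single block of the band, and we find what replaces it.

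The available results on outliers of band matrices agree with those for full noise. For Hermitian models and deformations of finite rank, the BBP transition was proved by Au \cite{Au}, by Geng, Liu and Zou \cite{GLZ}, and under sharp sparsity conditions by Geng, He, Liu and Zou \cite{GHLZ}. The closest result to ours is due to Bandeira, Cipolloni, Schr\"oder and van Handel \cite[Theorems 1.1 and 2.7]{BCSvH}. For Gaussian entries, $c_n\gg(\log n)^3$, $\|A\|\le1$ and $\operatorname{rank}A\le\rho c_n$ with $\rho$ small, it gives
\begin{equation}\label{known}
\big|\,\E\|Y\|-2\,\big|\le C\sqrt\rho+o(1).
\end{equation}
So there are no outliers if the rank is $o(c_n)$. For full noise the same theorem allows any rank $o(n)$. The bound \eqref{known} does not decide whether there are outliers at a rank comparable to $c_n$, which is the size of one block of a band matrix $R$. We prove that there can be, and that the optimal power of $\rho$ for band deformations is $4/3$ below the threshold and $4/5$ at the threshold. The edge of undeformed band matrices was analysed by Sodin \cite{Sod} and by Liu and Zou \cite{LZ}.

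We start from the operator-valued free model of a band matrix \cite{Shl}, Lehner's formula for its norm \cite{Leh}, and the comparison theorems of \cite{BBvH,BCSvH,BvH}. Our contribution is the analysis of this model at its edge, where it is governed by an equation of the type $-\Delta u+u=u^2+V$. Several ideas in that analysis have a history elsewhere. Weak potentials bind a Schr\"odinger particle in dimensions one and two \cite{Sim}, and our two-sided estimate is modelled on the Fefferman-Phong estimates \cite{Fef}. The one-dimensional equation occurs in the enumeration of embedded trees \cite{BDG,BM}, and a cubic equation similar to ours describes the local time of tree-indexed Brownian motion \cite{LGR}. The special role of dimension four for $-\Delta u\ge u^2$, and the use of test functions to detect it, are classical \cite{MP}.

Section \ref{sec:main} contains the model and the main theorems, which are proved in Sections \ref{sec:A}--\ref{sec:C}. Higher dimensions are treated in Section \ref{sec:dim}. Two approximation results needed in these proofs are established in Section \ref{sec:approx}, and the results quoted from the literature are stated in Section \ref{sec:app}.

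\section{Main Results}\label{sec:main}

We index rows and columns by $\Z_n$ and write $|i-j|$ for the cyclic distance. An \emph{arc} is a set of consecutive indices. The trace $\tr$ is not normalized.

\begin{dfn}
A matrix $M=(m_{ij})$ is a \emph{periodic band matrix of bandwidth $b_n$} if $m_{ij}=0$ for $|i-j|>b_n$. We put $c_n=2b_n+1$. The matrix is \emph{$K$-confined} if its non-zero entries lie in $J\times J$ for an arc $J$ with $|J|\le Kc_n$.
\end{dfn}

A law on $\C=\R^2$ satisfies the \emph{Poincar\'e inequality} if $\mathrm{Var}(f)\le C\,\E|\nabla f|^2$ for some $C$ and all $f\in C^1$. Real and complex Gaussian laws are examples. Let $X$ and $R$ be periodic band matrices of bandwidth $b_n$, and put
\[
Y=\f1{\sqrt{c_n}}(R+X),\qquad A=(a_{ij})=\f{R}{\sqrt{c_n}}.
\]
The noise level $\sigma$ of \cite{JS} has been scaled to $1$. We assume that
\begin{equation}\label{ass}
\begin{split}
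&(a)\ \text{the entries of $X$ in the band are iid with a fixed law, }\E x_{11}=0,\ \E|x_{11}|^2=1,\\
&(b)\ \text{this law satisfies the Poincar\'e inequality},\\
&(c)\ (\log n)^2/c_n\to0\ \text{ and }\ c_n/n\to0,\\
&(d)\ \text{$R$ is deterministic and }\textstyle\sup_n\|A\|<\infty.
\end{split}
\end{equation}

For $s>\|A\|$ and an arc $J$ define
\[
V_s(J)=\sum_{j\in J}\left[AA^*(s^2-AA^*)^{-1}+A^*A(s^2-A^*A)^{-1}\right]_{jj},
\]
and let
\begin{equation}\label{tn}
t_n=\inf\left\{t>0:\ 1+t>\|A\|\ \text{ and }\ V_{1+t}(J)\le t^2|J|+t^{3/2}c_n\ \text{ for every arc }J\right\}.
\end{equation}
The set in \eqref{tn} is a half-line which contains $\max(1,2\|A\|)$. In particular $t_n$ is bounded.

\begin{thm}\label{thmA}
There is an absolute constant $C$ such that, under the assumptions \eqref{ass}, almost surely
\[
C^{-1}\min(t_n,1)^2-o(1)\ \le\ \|Y\|-2\ \le\ Ct_n^2+o(1).
\]
In particular, if $\sup_n\|A\|<1$, then $\|Y\|\to2$ almost surely if and only if
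\begin{equation}\label{local}
\max_{J\text{ arc},\ |J|=c_n}\ \f1{c_n}\sum_{i\in J}\sum_j|a_{ij}|^2\to0.
\end{equation}
\end{thm}

For example, fix $0<a<1$ and let $A$ be diagonal, with $c_n$ entries equal to $a$ and the others zero. The ESD of $YY^*$ tends to the Marchenko-Pastur law. If the non-zero entries are consecutive, then $\liminf\|Y\|>2$. If they are spaced $\lfloor n/c_n\rfloor$ apart, then $\|Y\|\to2$. Hence the eigenvalues and singular values of $R$, even if known exactly for each $n$, do not determine whether $Y$ has outliers.

The next theorem gives the largest possible effect of a weak deformation, with the best constant.

\begin{thm}\label{thmB}
Fix $0<\theta<1$, $K\ge1$ and $\delta>0$. There is $\eps_0>0$ such that the following statements hold almost surely under the assumptions \eqref{ass}.
\begin{enumerate}
\item[(i)] Suppose that $\|A\|\le\theta$ and $c_n^{-1}\tr\left[AA^*(1-AA^*)^{-1}\right]\to\eps\in(0,\eps_0)$. Put $\kappa=(3\eps/2)^{4/3}$. Then
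\begin{equation}\label{up}
\limsup_{n\to\infty}\|Y\|\le2+(1+\delta)\kappa.
\end{equation}
If in addition $R$ is $K$-confined, then
\begin{equation}\label{low}
\liminf_{n\to\infty}\|Y\|\ge2+(1-\delta)\kappa.
\end{equation}
\item[(ii)] Suppose that $\|A\|\le1$ and $c_n^{-1}\tr AA^*\to\rho\in(0,\eps_0)$. Put
\[
\kappa=\left(\f{3\rho}{2\mu}\right)^{4/5},\qquad \mu=\max_{0\le y\le1}y(1-y)\sqrt{3-y}=0.396\ldots
\]
Then \eqref{up} holds. If in addition $A$ is a $K$-confined partial isometry, then \eqref{low} holds.
\end{enumerate}
\end{thm}

If $\operatorname{rank}A\le\rho c_n$ and $\|A\|\le\theta<1$, then $\eps\le\rho\theta^2/(1-\theta^2)$. So $\sqrt\rho$ in \eqref{known} can be replaced by $C_\theta\rho^{4/3}$, and by $\rho^{4/5}$ when $\|A\|\le1$. Multiples of the projection onto an arc show that neither exponent can be improved.

For a confined subcritical deformation the outliers have a universal distribution, which depends on $R$ only through $\eps$. Let $\mathcal N_n(\lambda)$ be the number of singular values of $Y$ larger than $\lambda$. For $0<x\le1$ define
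\begin{equation}\label{N}
N(x)=\f{2\sqrt3}{5\pi}\,x^{5/4}\,(\sinh5\phi-5\sinh\phi),\qquad\text{where }\cosh3\phi=x^{-3/4},\ \phi\ge0,
\end{equation}
and put $N(x)=0$ for $x>1$.

\begin{thm}\label{thmC}
Fix $0<\theta<1$, $K\ge1$, $\delta>0$ and $0<x<1$. There is $\eps_0>0$ with the following property. Assume \eqref{ass}, let $R$ be $K$-confined, and let $A$, $\eps\in(0,\eps_0)$ and $\kappa$ be as in Theorem \ref{thmB}(i). Then almost surely
\[
\limsup_{n\to\infty}\left|\f{\mathcal N_n(2+\kappa x)}{c_n\kappa^{5/4}}-N(x)\right|\le\delta.
\]
\end{thm}

In the example with consecutive entries and small $a$, the largest singular value is therefore close to $2+(3/2)^{4/3}a^{8/3}$, and the number of outliers at this scale is of order $a^{10/3}c_n$. Theorems \ref{thmB} and \ref{thmC} are iterated limits, in which $n\to\infty$ first. We make no claim about fluctuations, or about the sharp constants when the strength tends to zero with $n$.

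All three proofs use the Dyson equation of the free model, which we rewrite as a monotone integral equation on the index set. At distance $t^2$ from the edge, its kernel spreads the effect of $R$ over about $c_n/\sqrt t$ indices, whereas full noise spreads it over all $n$. A deformation of total weight $\eps c_n$ thus acts with strength $\eps\sqrt t$. The balance $\eps\sqrt t\asymp t^2$ explains the exponent $4/3$.

\section{Proof of Theorem \ref{thmA}}\label{sec:A}

From now on we write $b=b_n$ and $c=c_n$. For a matrix $M$ let
\[
\hat M=\begin{pmatrix}0&M\\M^*&0\end{pmatrix},
\]
indexed by $\CV=\Z_n\times\{1,2\}$. For $\alpha,\beta\in\CV$, $|\alpha-\beta|$ is the distance between their first coordinates, and $\hat J=J\times\{1,2\}$. Let $S_{ij}=c^{-1}\mathbf 1_{\{|i-j|\le b\}}$ and $P=\hat S$. Both matrices are symmetric and stochastic. We identify vectors with diagonal matrices. Functions of vectors and inequalities between vectors are understood entrywise.

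\subsection{The free model}
Let $E_l$ run over the matrices $(e_\alpha e_\beta^*+e_\beta e_\alpha^*)/\sqrt{2c}$ and $i(e_\alpha e_\beta^*-e_\beta e_\alpha^*)/\sqrt{2c}$, one of each kind for every unordered pair with $P_{\alpha\beta}>0$. Then $\sum_lE_lZE_l=P\diag Z$, where $\diag Z$ is the vector of diagonal entries of $Z$. Let $\mathsf s_l$ be free standard semicircular elements with trace $\tau$, and define
\[
T(A)=\hat A\otimes1+\sum_lE_l\otimes\mathsf s_l,\qquad\Lambda(A)=\|T(A)\|,\qquad\Tr=\tr\otimes\tau.
\]
We omit $A$ when it is clear. The spectrum of $T$ is symmetric, so $\Lambda$ is its upper edge. Proposition \ref{compare} shows that $\|Y\|-\Lambda\to0$ almost surely. It is therefore enough to study $\Lambda$.

Call $\omega\in\R^{\CV}$ \emph{admissible} if $\omega-\hat A$ is positive definite. Then $\omega>0$, and we put
\[
W(\omega)=\diag(\omega-\hat A)^{-1}-1/\omega.
\]
Since $\hat A$ has zero diagonal, two applications of the resolvent identity give
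\[
W(\omega)_\alpha=\omega_\alpha^{-2}\big[\hat A(\omega-\hat A)^{-1}\hat A\big]_{\alpha\alpha}.
\]
Hence, if $\omega$ is admissible and $\omega'\ge\omega$, then $\omega'$ is admissible and
\begin{equation}\label{mono}
0\le W(\omega')\le W(\omega).
\end{equation}
A constant $s$ is admissible exactly when $s>\|A\|$. In that case $W(s)=V_s/s$, where $V_s=\diag[\hat A^2(s^2-\hat A^2)^{-1}]$. The number $V_s(J)$ is the sum of this vector over $\hat J$.

For $z\notin[-\Lambda,\Lambda]$ let $G(z)=(\mathrm{id}\otimes\tau)(z-T)^{-1}$ and $\omega(z)=z-P\diag G(z)$.

\begin{lem}\label{dyson}
We have $G(z)=(\omega(z)-\hat A)^{-1}$. If an admissible $\omega$ satisfies
\begin{equation}\label{feas}
\omega+P\big(1/\omega+W(\omega)\big)\le\lambda,
\end{equation}
then $\Lambda\le\lambda$. Conversely, if $\lambda>\Lambda$, then $\omega(\lambda)$ is admissible, satisfies \eqref{feas} with equality, and dominates every admissible solution of \eqref{feas}.
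\end{lem}

\begin{proof}
These facts are standard, and we recall the argument. The bound $\Lambda\le\lambda$ is Lemma \ref{lehner} with $Z=(\omega-\hat A)^{-1}$. Now let $\lambda>\Lambda$. Realize the $\mathsf s_l$ on the full Fock space, compress $T$ to the words of length less than $k$, and let $G_k$ be the vacuum block of the resolvent of this compression at $\lambda$. The Schur complement formula gives
\[
G_0=0,\qquad G_{k+1}=(\lambda-P\diag G_k-\hat A)^{-1}.
\]
The compressions have norm at most $\Lambda$ and converge strongly to $T$, so $G_k\to G(\lambda)$. This proves the equation for $G(\lambda)$, and for $G(z)$ by analytic continuation. As $G(\lambda)$ is positive definite, $\omega(\lambda)$ is admissible, and equality holds in \eqref{feas}. Finally, if $\omega$ satisfies \eqref{feas}, induction gives $G_k\le(\omega-\hat A)^{-1}$ and $\lambda-P\diag G_k\ge\omega$ for all $k$. Hence $\omega(\lambda)\ge\omega$.
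\end{proof}

Evaluating \eqref{feas} at a point where $\omega$ is largest, we get
\begin{equation}\label{maxom}
\max\omega+1/\max\omega\le\lambda.
\end{equation}
So $\Lambda\ge2$. The choice $\omega=1$ shows that $\Lambda(0)=2$, and therefore $2\le\Lambda\le2+\|A\|$.

\subsection{An integral equation}
For $0<t\le1$ we use the notation
\begin{equation}\label{notation}
\begin{gathered}
s=1+t,\qquad\lambda_t=s+\f1s=2+\f{t^2}s,\qquad L=\f c{\sqrt{48t}},\\
Q=(s^2-1)\sum_{k\ge1}s^{-2k}P^k,\qquad F(u)=\f{u^2}{s-u}+s^2W(s-u).
\end{gathered}
\end{equation}
The matrix $Q$ is stochastic. By \eqref{mono}, $F$ is increasing on the set of $u\ge0$ for which $s-u$ is admissible. We call such a vector $u$ a \emph{supersolution} if
\begin{equation}\label{super}
u\ge\f1{s^2-1}\,QF(u).
\end{equation}

\begin{lem}\label{crit}
If a supersolution exists, then $\Lambda\le\lambda_t$. If $\Lambda<\lambda_t$, then $u_t=s-\omega(\lambda_t)$ is the smallest supersolution, and it satisfies \eqref{super} with equality.
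\end{lem}

\begin{proof}
We have $\f1{s-u}=\f1s+\f u{s^2}+\f{u^2}{s^2(s-u)}$. So for $\omega=s-u$ and $\lambda=\lambda_t$, the inequality \eqref{feas} reads
\begin{equation}\label{onestep}
u\ge s^{-2}P\big(u+F(u)\big).
\end{equation}
Let $u$ be a supersolution and let $u'$ be the right side of \eqref{super}. Then $0\le u'\le u$ and $u'=s^{-2}P(u'+F(u))$, so $u'$ satisfies \eqref{onestep}. By Lemma \ref{dyson}, $\Lambda\le\lambda_t$, and $u_t\le u'\le u$ if $\Lambda<\lambda_t$. When $\Lambda<\lambda_t$, we also have $u_t\ge0$ by \eqref{maxom}, and $u_t$ gives equality in \eqref{onestep}. Inverting $1-s^{-2}P$ gives equality in \eqref{super}.
\end{proof}

Proposition \ref{kernel} provides an absolute constant $t_0\in(0,1)$ such that, whenever $t\le t_0$ and $c,\ n/L\ge1/t_0$,
\begin{equation}\label{Qbounds}
Q_{\alpha\beta}\le\f1Le^{-|\alpha-\beta|/(2L)}\ \text{ for all }\alpha,\beta,\qquad Q_{\alpha\beta}\ge\f1{16L}\ \text{ for }|\alpha-\beta|\le L.
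\end{equation}
For the rest of this section, fix $t\le t_0$ and let $n$ be large.

\subsection{Lower bound}
Suppose that $\Lambda<\lambda_t$. Since $s\ge\omega(\lambda_t)$, we have $s>\|A\|$, and \eqref{mono} gives $F(u_t)\ge u_t^2/2+V_s$. Let $J$ be an arc of $\lceil L\rceil$ points, and let $m$ be the minimum of $u_t$ on $\hat J$. By \eqref{super}, \eqref{Qbounds} and $s^2-1\le3t$,
\[
48tL\,m\ \ge\ \sum_{\alpha\in\hat J}F(u_t)_\alpha\ \ge\ Lm^2+V_s(J).
\]
It follows that $m\le48t$, and then
\begin{equation}\label{apriori}
V_s(J)\le\sum_{\alpha\in\hat J}F(u_t)_\alpha\le48^2t^2L.
\end{equation}
Covering an arbitrary arc by arcs of this length, we get $V_s(J)\le48^2(t^2|J|+t^{3/2}c)$ for every arc $J$. Hence $t_n\le C_1t$ with $C_1=48^{4/3}$. We have shown that
\begin{equation}\label{imp1}
t_n>C_1t\quad\Longrightarrow\quad\Lambda\ge2+t^2/2.
\end{equation}

\subsection{Upper bound}
Suppose that $t_n<\gamma t$, where $\gamma\le1/2$ will be an absolute constant. For arcs with $|J|\le2L$, \eqref{tn} gives
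\[
V_{1+t/2}(J)\le V_{1+\gamma t}(J)\le9\gamma^{3/2}t^2L.
\]
Summing the first bound of \eqref{Qbounds} over consecutive arcs, we obtain $QV_{1+t/2}\le C_2\gamma^{3/2}t^2$ with $C_2$ absolute. For the constant vector $u=t/2$, the vector $s-u$ is admissible and $F(u)\le t^2/4+4V_{1+t/2}$. Therefore
\[
\f{QF(u)}{s^2-1}\le\f t8+2C_2\gamma^{3/2}t\le u
\]
if $\gamma$ is small enough. By Lemma \ref{crit},
\begin{equation}\label{imp2}
t_n<\gamma t\quad\Longrightarrow\quad\Lambda\le2+t^2.
\end{equation}

Now consider any subsequence along which $t_n$ has a limit $t_\infty$. By \eqref{imp1},
\[
\liminf(\Lambda-2)\ge\tfrac12\min(t_\infty/C_1,t_0)^2.
\]
If $t_\infty<\gamma t_0$, then \eqref{imp2} gives $\limsup(\Lambda-2)\le(t_\infty/\gamma)^2$. Otherwise $\Lambda-2\le\|A\|\le1+t_n\le Ct_n^2$ for large $n$. This proves the two-sided estimate.

Finally, let $\|A\|\le\theta<1$. Then $s^{-2}\diag\hat A^2\le V_s\le(1-\theta^2)^{-1}\diag\hat A^2$. If $t_n\to0$, we get \eqref{local} by taking $|J|=c$ in \eqref{tn}. Conversely, the non-zero entries of $c$ consecutive columns of $A$ lie in $2c$ consecutive rows. So \eqref{local} implies $V_s(J)=o(|J|+c)$ uniformly in $J$, and $t_n\to0$. \qed

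\section{Proof of Theorem \ref{thmB}}\label{sec:B}

A \emph{scaling sequence} is a sequence of data $(n,c,t,A)$ along which $t\to0$, $c\to\infty$ and $L/n\to0$. We keep the notation \eqref{notation} and put
\[
h(y)=y\sqrt{3-y},\qquad D(y)=\f{3}{t^{3/2}c}\,\tr\left[AA^*\big((s-ty)^2-AA^*\big)^{-1}\right],
\]
with $D(y)=\infty$ if $s-ty\le\|A\|$. The function $h$ increases on $[0,2]$ and has maximum $h(2)=2$ on $[0,3]$. By the definition of $L$,
\begin{equation}\label{mass}
\f1{4t^2L}\sum_{\alpha}(V_{s-ty})_\alpha=\f2{\sqrt3}D(y).
\end{equation}
The following proposition reduces the integral equation to a comparison of the scalar functions $D$ and $h$.

\begin{prop}\label{edge}
Consider a scaling sequence.
\begin{enumerate}
\item[(a)] If $\limsup D(y)<h(y)$ for some $y\in(0,3)$, then eventually there is a supersolution $u\le ty$.
\item[(b)] Suppose that $A$ is $K$-confined to an arc $J$ and that $\Lambda<\lambda_t$. Then, along a subsequence, $u_t/t$ converges uniformly on $\hat J$ to a constant $y\in[0,3]$, and $\limsup D(y')\le h(y)$ for every real $y'<y$.
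\end{enumerate}
\end{prop}

\begin{proof}
Let $k(r)=\f12e^{-|r|}$, so that $k-k''=\delta_0$. Proposition \ref{kernel} says that $2LQ_{\alpha\beta}=k(|\alpha-\beta|/L)+o(1)$ uniformly, with a uniform exponential tail.

(a) For $0<y_0<3$ let $U(r)=3\cosh^{-2}((|r|+r_0)/2)$, where $r_0>0$ is chosen so that $U(0)=y_0$. Away from the origin, $U'^2=U^2-U^3/3$ and $U''=U-U^2/2$. In particular $U'(0\pm)=\mp h(y_0)/\sqrt3$, and so
\[
U=\f12k*U^2+\f2{\sqrt3}h(y_0)\,k.
\]
Choose $y_0<y$ close to $y$ and then $\eta>0$ small, so that $U_1=(1-\eta)U+\eta\le y$ and $(1-\eta)h(y_0)>\limsup D(y)$. By convexity $U_1^2\le(1-\eta)U^2+\eta$. Hence eventually
\begin{equation}\label{slack}
U_1\ge\f12k*U_1^2+\f2{\sqrt3}D(y)\,k+\f\eta2.
\end{equation}
For $\beta\in\CV$ define $u^\beta_\alpha=tU_1(|\alpha-\beta|/L)$. The function $U_1$ is uniformly continuous and has a limit at infinity, and $n/L\to\infty$. So approximation by Riemann sums gives
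\[
\big(Q(u^\beta)^2\big)_\alpha=t^2\big[(k*U_1^2)(|\alpha-\beta|/L)+o(1)\big]
\]
uniformly in $\alpha$ and $\beta$.

Let $V=V_{s-ty}$, let $\pi$ be the probability vector proportional to $V$ (any probability vector if $A=0$), and put $u=\sum_\beta\pi_\beta u^\beta$. Then $0\le u\le ty$, so $s-u$ is admissible. By \eqref{mono} and Jensen's inequality,
\[
F(u)\le(1+o(1))\Big(\sum_\beta\pi_\beta(u^\beta)^2+V\Big).
\]
Applying $Q$ and using \eqref{mass}, we obtain
\[
\f{(QF(u))_\alpha}{s^2-1}\le t\sum_\beta\pi_\beta\left[\Big(\f12k*U_1^2+\f2{\sqrt3}D(y)k\Big)\Big(\f{|\alpha-\beta|}L\Big)+o(1)\right].
\]
By \eqref{slack}, this is eventually at most $u_\alpha$ for all $\alpha$.

(b) Identify $\Z_n$ with the integers in $(-n/2,n/2]$ in such a way that $0\in J$. Let $r_\alpha$ be the first coordinate of $\alpha$ divided by $L$. By \eqref{apriori}, the measures
\[
\f1{4t^2L}\sum_\alpha F(u_t)_\alpha\,\delta_{r_\alpha}
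\]
have uniformly bounded mass on unit intervals. Pass to a subsequence along which they converge vaguely to a measure $\nu$. The function $U=k*\nu$ is non-negative, bounded and Lipschitz. The equality in \eqref{super} and Proposition \ref{kernel} show that $(u_t)_\alpha/t-U(r_\alpha)\to0$, uniformly for bounded $r_\alpha$. Since $|J|/L\to0$, we have $u_t/t\to y:=U(0)$ uniformly on $\hat J$. The vector $W(s-u_t)$ vanishes outside $\hat J$. Hence
\[
\nu=\f12U^2\,dr+m_0\delta_0,\qquad m_0=\lim\f1{4t^2L}\sum_\alpha W(s-u_t)_\alpha.
\]
Thus $U''=U-U^2/2$ on each half-line, and $U'(0-)-U'(0+)=m_0$.

The quantity $H=U'^2-U^2+U^3/3$ is constant on each half-line. Suppose that $H>0$ on $(0,\infty)$. Then $|U'|\ge\sqrt H$ where $0\le U\le3$, while $U''\le-3/2$ where $U\ge3$. So $U$ can neither keep increasing in $[0,3]$ nor stay in $[3,\infty)$. It must reach a point of $[0,3]$ with $U'<0$, after which it becomes negative. This is impossible, and the same argument applies on $(-\infty,0)$. Therefore $H\le0$ on both sides. This gives $y\le3$ and $|U'(0\pm)|\le h(y)/\sqrt3$, so that $m_0\le2h(y)/\sqrt3$.

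If $y'<y$, then eventually $s-u_t\le s-ty'$ on $\hat J$. The matrix $s-u_t-\hat A$ is block diagonal with respect to $\hat J$, so we may apply \eqref{mono} to that block. We get $s-ty'>\|A\|$ and $W(s-u_t)\ge V_{s-ty'}/(s-ty')$. By \eqref{mass}, $\limsup D(y')\le\f{\sqrt3}2m_0\le h(y)$.
\end{proof}

We now prove the theorem. By Proposition \ref{compare}, we may replace $\|Y\|$ by $\Lambda$. If the theorem were false for some $\delta$, there would be counterexamples with $\kappa$ arbitrarily small, and we could choose from each of them one matrix with $n$ as large as we wish. So it is enough to consider a sequence of data $(n,c,A,\kappa)$ with
\begin{equation}\label{seq}
\kappa\to0,\qquad c\to\infty,\qquad n\kappa^{1/4}/c\to\infty,
\end{equation}
such that, in cases (i) and (ii) respectively,
\[
\f1c\tr\left[AA^*(1-AA^*)^{-1}\right]\sim\f23\kappa^{3/4},\qquad\qquad\f1c\tr AA^*\sim\f23\mu\kappa^{5/4}.
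\]
We must show that $\limsup(\Lambda-2)/\kappa\le1$, and that $\liminf(\Lambda-2)/\kappa\ge1$ under the additional hypotheses. For fixed $\zeta>0$ define $t$ by $\lambda_t=2+\kappa\zeta$. Then $t\sim\sqrt{\kappa\zeta}$, and we have a scaling sequence.

In case (i), $\|A\|\le\theta$ implies that $D(y)\to2\zeta^{-3/4}$ for every $y$. If $\zeta>1$, Proposition \ref{edge}(a) with $y=2$ and Lemma \ref{crit} give $\Lambda\le2+\kappa\zeta$ eventually. If $\zeta<1$ and $A$ is confined, then $2\zeta^{-3/4}>\max h$. So Proposition \ref{edge}(b) excludes $\Lambda<2+\kappa\zeta$ along any subsequence.

In case (ii), for $y<1$ we have
\[
D(y)\le\f{3\tr AA^*}{t^{3/2}c\,((s-ty)^2-1)}\longrightarrow\f{\mu\zeta^{-5/4}}{1-y}.
\]
If $\zeta>1$, we apply Proposition \ref{edge}(a) at the point where $(1-y)h(y)=\mu$. For a partial isometry the inequality above is an equality, and $D(y)=\infty$ for $y\ge1$. If it is confined and $\Lambda<2+\kappa\zeta$ along a subsequence, then the constant $y$ of Proposition \ref{edge}(b) is at most $1$. Letting $y'\uparrow y$, we get $\mu\zeta^{-5/4}\le(1-y)h(y)\le\mu$, and so $\zeta\ge1$. \qed

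\section{Proof of Theorem \ref{thmC}}\label{sec:C}

Consider a sequence \eqref{seq} in which $A$ is $K$-confined to $J$, $\|A\|\le\theta$, and
\[
\eps:=c^{-1}\tr[AA^*(1-AA^*)^{-1}]\sim\tfrac23\kappa^{3/4}.
\]
Let $\varphi\in C_c^\infty(0,\infty)$ be real, and put $f(\lambda)=\varphi((\lambda-2)/\kappa)$. We will show that
\begin{equation}\label{goal}
\f{\Tr f(T(A))}{c\kappa^{5/4}}\to\int_0^\infty\varphi'(x)N(x)\,dx.
\end{equation}
This implies the theorem. Indeed, by Theorem \ref{thmB} there are eventually no singular values above $2+2\kappa$. Since $N$ is continuous, we can squeeze $\mathbf 1_{(x,\infty)}$ on $(-\infty,2]$ between two functions $\varphi$ for which the right side of \eqref{goal} is within $\delta/2$ of $N(x)$. Proposition \ref{compare}(ii) and the selection argument preceding \eqref{seq} then give the result.

To prove \eqref{goal} we switch on the deformation gradually. For $f\in C^1$,
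\begin{equation}\label{interp}
\Tr f(T(A))-\Tr f(T(0))=\int_0^1\Tr\big[\hat Af'(T(pA))\big]\,dp.
\end{equation}
This holds for polynomials by cyclicity of the trace, and in general by approximation. In our case $f(T(0))=0$. Let $G^p$ and $\omega^p$ correspond to $pA$, and put
\[
e(p)=\f1{c\eps}\tr\left[p^2AA^*(1-p^2AA^*)^{-1}\right],\qquad w^p_\alpha(\zeta)=\f{\omega^p_\alpha(2+\kappa\zeta)-1}{\sqrt\kappa}\quad(\alpha\in\hat J).
\]
Then $e(0)=0$, $e(1)=1$ and $0\le e'(p)\le2/(1-\theta^2)$.

\subsection{The limit of $w^p_\alpha$}
Let $p$ and $\alpha\in\hat J$ vary along the sequence, or along a subsequence, in such a way that $e(p)\to e\in[0,1]$. For real $\zeta>1$ define $t$ by $\lambda_t=2+\kappa\zeta$. For the matrix $pA$ we have $D(y)\to2e\zeta^{-3/4}<2$ for every $y$. As in Section \ref{sec:B}, it follows that $\Lambda(pA)\le2+(1+o(1))\kappa$.

Let $y_*\in[0,2)$ solve $h(y_*)=2e\zeta^{-3/4}$. Proposition \ref{edge}(a) and the minimality of $u_t$ give $\limsup\max u_t/t\le y_*$. By Proposition \ref{edge}(b), every subsequential limit $y$ of $u_t/t$ on $\hat J$ satisfies $h(y)\ge h(y_*)$. Hence $y=y_*$, and
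\[
w^p_\alpha(\zeta)\to w_e(\zeta):=\sqrt\zeta\,(1-y_*).
\]
The equation for $y_*$ says that $w_e(\zeta)$ is a root of
\begin{equation}\label{cubic}
w^3-3\zeta w+2\zeta^{3/2}=4e^2.
\end{equation}

Next we pass to complex $\zeta$. By the definition of $\omega^p$,
\[
w^p_\alpha(\zeta)-w^p_\alpha(3)=(\zeta-3)\left(\sqrt\kappa+\int\f{d\nu(r)}{(3-r)(\zeta-r)}\right),
\]
where $\nu$ is a positive measure, eventually supported in $(-\infty,2]$. The convergence just proved shows that $w^p_\alpha(3)$ and $w^p_\alpha(4)$ are eventually bounded, uniformly in $p$ and $\alpha$. Hence so is $\int(3-r)^{-1}(4-r)^{-1}d\nu$. Therefore the functions $w^p_\alpha$ are locally uniformly bounded off $(-\infty,2]$, and on bounded subsets of the upper half-plane $\C^+$,
\begin{equation}\label{wbound}
|w^p_\alpha(\zeta)|\le C/\Im\zeta.
\end{equation}
By Vitali's theorem, $w^p_\alpha$ converges on $\C^+$ to an analytic continuation of $w_e$. This continuation solves \eqref{cubic} and has non-negative imaginary part.

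We now identify its boundary values at $x>0$. If $e=0$, then $w_e=\sqrt\zeta$. If $e>0$, then for each $\zeta=x>0$ the equation \eqref{cubic} has exactly one root larger than $\sqrt x$, and this root is simple. It is thus analytic near $(0,\infty)$ and can be factored out. Since $w_e(x)\le\sqrt x$ for large $x$, the function $w_e$ is a root of the remaining quadratic factor. The roots of that factor are real for $x\ge e^{4/3}$. For $x<e^{4/3}$ they are $2\sqrt x\cosh(2\psi\pm2\pi i/3)$, where $\cosh3\psi=ex^{-3/4}$ and $\psi>0$. Hence
\begin{equation}\label{imw}
\Im w_e(x+i0)=\sqrt{3x}\,\sinh2\psi\quad\text{for }0<x<e^{4/3},
\end{equation}
and $\Im w_e(x+i0)=0$ for all other $x>0$.

\subsection{Counting the outliers}
Let $\zeta$ range over a bounded subset of $\C^+$. On the block $\hat J$, Lemma \ref{dyson} gives $G^p=(1-p\hat A+\sqrt\kappa\,w^p)^{-1}$, where $G^p=G^p(2+\kappa\zeta)$. With $B=(1-p\hat A)^{-1}$ we have on this block
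\[
G^p=B-\sqrt\kappa\,Bw^pB+\kappa\,Bw^pBw^pG^p.
\]
If $\sqrt\kappa\max|w^p|\le(1-\theta)/2$, the block has norm at most $2/(1-\theta)$. Otherwise \eqref{wbound} gives $\sqrt\kappa\ge\Im\zeta/C$, and we use $\|G^p\|\le1/(\kappa\Im\zeta)$. In both cases the norm is at most $C(\Im\zeta)^{-3}$. Also $\tr|\hat A|\le2c\sqrt{K\eps}$ by the Cauchy-Schwarz inequality. Consequently,
\begin{equation}\label{expand}
\f{\tr\hat AB-\tr\hat AG^p}{2c\eps\sqrt\kappa}=\sum_{\alpha\in\hat J}\f{(\hat AB^2)_{\alpha\alpha}}{2c\eps}\,w^p_\alpha(\zeta)+O\left(\sqrt{\kappa/\eps}\,(\Im\zeta)^{-5}\right).
\end{equation}
Here $\kappa/\eps\to0$. The diagonal of $\hat AB^2$ equals that of $2p\hat A^2(1-p^2\hat A^2)^{-2}$. So the coefficients in the sum are non-negative and add up to $e'(p)$.

Suppose that $p$ varies so that $e(p)\to e$ and $e'(p)\to e_1$. Then the left side of \eqref{expand} converges to $e_1w_e(\zeta)$ on $\C^+$ and is bounded by $C(\Im\zeta)^{-5}$. Its boundary values therefore converge as distributions, by the Helffer-Sj\"ostrand formula and dominated convergence. The number $\tr\hat AB$ is real, and Stieltjes inversion gives
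\[
\Tr\big[\hat Af'(T(pA))\big]=-\f1\pi\lim_{\eta\downarrow0}\int\varphi'(x)\,\Im\tr\big[\hat AG^p(2+\kappa(x+i\eta))\big]\,dx.
\]
Every choice of $p$ along the sequence has a subsequence of the above kind, and \eqref{imw} is continuous in $e$. Thus, uniformly in $p$,
\[
\f{\Tr[\hat Af'(T(pA))]}{2c\eps\sqrt\kappa}=\f{e'(p)}\pi\int\varphi'(x)\,\Im w_{e(p)}(x+i0)\,dx+o(1).
\]
We insert this in \eqref{interp}, change the variable from $p$ to $e$, and use $2\eps\sqrt\kappa\sim\f43\kappa^{5/4}$. This proves \eqref{goal} with $\f4{3\pi}\int_0^1\Im w_e(x+i0)\,de$ in place of $N(x)$. For $x\ge1$ this integral vanishes. For $x<1$ the substitution $e=x^{3/4}\cosh3\psi$ gives
\[
\f4{3\pi}\int_0^1\Im w_e(x+i0)\,de=\f{4\sqrt3}\pi\,x^{5/4}\int_0^\phi\sinh2\psi\,\sinh3\psi\,d\psi=N(x).
\]
This completes the proof. \qed

\section{Extension to higher dimensional band matrices}\label{sec:dim}

In this section the index set is the torus $\Z_\ell^d$, with $d$ fixed and $n=\ell^d$. The band is $\{\|i-j\|_\infty\le b\}$, and $c=(2b+1)^d$. Lemma \ref{dyson}, the bounds $2\le\Lambda\le2+\|A\|$ and Proposition \ref{compare}(i) remain valid.

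\begin{thm}\label{thmD}
Assume \eqref{ass}, and let $A$ be $a$ times the projection onto the coordinates in $J=\{\|i\|_\infty\le b\}$, with $a>0$ fixed. If $d\le4$, then $\liminf\|Y\|>2$ almost surely for every $a$. If $d\ge5$, there is $a_d>0$ such that $\|Y\|\to2$ almost surely for $a\le a_d$.
\end{thm}

\begin{proof}
We represent the torus by a cube centred at $0$ and put $r_i=i/(2b+1)$. Functions on the torus are regarded as functions on $\CV$ which do not depend on the second coordinate.

\medskip\noindent\textbf{Case I} ($d\le4$). For $\lambda>\Lambda$ we have $\omega=\omega(\lambda)\le\lambda$, so $W(\omega)\ge a^2\lambda^{-3}$ on $\hat J$. Multiply \eqref{feas} by a function $p\ge0$ and sum. We use $\sum Sp=\sum p$ and
\[
p\,\omega+\f{Sp}\omega\ge2\sqrt{p\,Sp}=p+Sp-\big(\sqrt{Sp}-\sqrt p\big)^2.
\]
Letting $\lambda\downarrow\Lambda$, we obtain
\begin{equation}\label{dual}
(\Lambda-2)\sum_ip_i\ \ge\ \f{a^2}{(2+a)^3}\sum_{i\in J}(Sp)_i-\sum_i\Big(\sqrt{(Sp)_i}-\sqrt{p_i}\Big)^2.
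\end{equation}
Take $p_i=p(r_i)$ with $p=\chi^4$, where $\chi\in C_c^\infty(\R^d)$, $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^d$. Let $\bar p(r)$ be the average of $p$ over the unit cube centred at $r$. After division by $c$, the three sums in \eqref{dual} tend to $\int p$, to $1$, and to $\int(\sqrt{\bar p}-\sqrt p)^2$. It remains to make the last integral arbitrarily small.

Let $M_j(r)$ be the supremum of $|\nabla^j\chi|$ over the same cube. If $\chi(r)\le M_1(r)$, then both $\sqrt p$ and $\sqrt{\bar p}$ are at most $CM_1^2$ at $r$. Otherwise Taylor's formula gives $|\bar p-p|\le C\chi^2(M_1^2+M_2)$. In both cases
\[
|\sqrt{\bar p}-\sqrt p|\le C(M_1^2+M_2).
\]
Choose $\chi(r)=\chi_0(\log|r|/\log M)$, where $M$ is large and $\chi_0$ is a smooth cutoff equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then
\[
\int(\sqrt{\bar p}-\sqrt p)^2\le\f C{(\log M)^2}\int_{M/2}^{2M^2}r^{d-5}\,dr\le\f C{\log M}.
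\]

\medskip\noindent\textbf{Case II} ($d\ge5$). Let $g(r)=(M^2+|r|^2)^{-1}$. Then $\Delta g=-2dg^2+8|r|^2g^3\le-2g^2$, and the fourth derivatives of $g$ are $O(g^3)$. In the variable $r$, a step of $S$ has independent symmetric coordinates with common variance at least $1/14$. So for a large $M=M(d)$, Taylor's formula gives, on the infinite lattice,
\[
Sg\le g-g^2/20,\qquad S(g^2)\le2g^2.
\]
For $u=g/200\le1/4$ it follows that
\[
S\Big(u+\f{u^2}{1-u}\Big)\le u-\f{g^2}{8000}.
\]
On the torus this holds up to a uniform error $o(1)$, because $g=o(1)$ near the boundary of the fundamental cube. If $a\le1/2$, then $1-u$ is admissible and $W(1-u)\le Ca^2\mathbf 1_{\hat J}$. Hence $PW(1-u)\le g^2/8000$ for $a\le a_d$, with $a_d$ small enough. Thus $\omega=1-u$ satisfies \eqref{feas} with $\lambda=2+o(1)$.
\end{proof}

\section{Two approximation results}\label{sec:approx}

The first result describes the kernel $Q$, and the second compares $Y$ with the free model. Their proofs do not use the theorems above.

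\begin{prop}\label{kernel}
Let $d=1$, and let $Q$ and $L$ be as in \eqref{notation}. If $t\to0$, $c\to\infty$ and $L/n\to0$, then
\[
\max_{\alpha,\beta}\left|4LQ_{\alpha\beta}-e^{-|\alpha-\beta|/L}\right|\to0,
\]
and eventually $Q_{\alpha\beta}\le L^{-1}e^{-|\alpha-\beta|/(2L)}$ for all $\alpha,\beta$.
\end{prop}

\begin{proof}
By translation invariance, let the first coordinates of $\alpha$ and $\beta$ be $0$ and $j\in(-n/2,n/2]$. Put $q=s^{-2}$ and $K^\pm=\sum_{k\ge1}(\pm qS)^k$. Then $Q_{\alpha\beta}=\f{s^2-1}2(K^+_{0j}\pm K^-_{0j})$, where the sign depends on the second coordinates. The eigenvalues of $S$ are
\[
\psi(\xi)=\f1c\sum_{|m|\le b}\cos m\xi=\f{\sin(c\xi/2)}{c\sin(\xi/2)},\qquad\xi\in\f{2\pi}n\Z\cap(-\pi,\pi].
\]
They satisfy $\psi\ge-1/2$, $1-\psi\ge C^{-1}\min(c^2\xi^2,1)$ and $n^{-1}\sum_\xi\psi^2=1/c$. The terms with $k=1$ have entries at most $1/c$ in absolute value. Hence $K^-_{0j}=O(1/c)$ and
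\[
K^+_{0j}=\f1n\sum_{|\xi|\le1/c}\f{q^2\psi^2}{1-q\psi}\,e^{ij\xi}+O(1/c).
\]
These errors contribute $O(\sqrt t)$ to $LQ_{\alpha\beta}$. Put $\xi=v/L$. Locally uniformly in $v$, we have $1-\psi\sim c^2\xi^2/24=2tv^2$, and so
\[
\f{(s^2-1)q^2\psi^2}{1-q\psi}\to\f1{1+v^2}.
\]
For $|\xi|\le1/c$ the left side is at most $C/(1+v^2)$. The mesh in $v$ is $2\pi L/n\to0$, and $\f1{2\pi}\int e^{irv}(1+v^2)^{-1}dv=\f12e^{-|r|}$. This proves the first assertion uniformly for bounded $j/L$.

On $\Z$, the function $e^{-|j|/(2L)}$ is the minimum of two exponentials. So averaging it over $[j-b,j+b]$ increases it at most by the factor $\cosh(b/2L)\le e^{3t/2}\le s^2$. Its periodization $g_j=\sum_me^{-|j+mn|/(2L)}$ therefore satisfies $s^{-2}Pg\le g$. Consider the vector $Q_{\alpha\,\cdot}-g/(3L)$. By the first part it is eventually negative for $|j|\le b$. For $|j|>b$ it is at most $s^{-2}$ times its own $P$-average, since $Q=(1-s^{-2})P+s^{-2}QP$. So it cannot have a positive maximum. As $g_j\le3e^{-|j|/(2L)}$ eventually, this proves the second assertion, which also extends the first one to all $j$.
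\end{proof}

\begin{prop}\label{compare}
Assume \eqref{ass}.
\begin{enumerate}
\item[(i)] In any fixed dimension, $\|Y\|-\Lambda(A)\to0$ almost surely.
\item[(ii)] If $d=1$, $R$ is $K$-confined and $f\in C_c^\infty(2,\infty)$ is fixed, then $c^{-1}\big(\tr f(\hat Y)-\Tr f(T(A))\big)\to0$ almost surely.
\end{enumerate}
\end{prop}

\begin{proof}
(i) First let $d=1$. Let $M$ be $\hat Y$ or $T$, and let $M_I$ be its compression to $\hat I$, extended by zero. Write $\Sigma_k$ for the sum of $M_I$ over all arcs of $k$ points. Then $\|\Sigma_k\|\le k\max_{|I|=k}\|M_I\|$. For $b\le k\le n-b$ the entries of $\Sigma_k$ are $(k-|\alpha-\beta|)M_{\alpha\beta}$. Hence $\Sigma_{mc}-\Sigma_c=(m-1)cM$ for a fixed integer $m\ge2$ and large $n$, and
\begin{equation}\label{windows}
\max_{|I|=mc}\|M_I\|\le\|M\|\le\f{m+1}{m-1}\max_{|I|=mc}\|M_I\|.
\end{equation}
In dimension $d$ we apply this to one coordinate at a time. The arcs become cubes of side $m(2b+1)$, and the factor is raised to the power $d$.

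Now regard $\hat Y_I$ as a matrix on $\hat I$, of size $O(c)$. The entries of $X$ have exponential tails by Lemma \ref{conc}. So the parameters of $\hat Y_I$ in Lemma \ref{univ} satisfy $\sigma=1$, $v^2\le2/c$, $\bar R=O(c^{-1/2}\log c)$, and $R_{4k}\to0$ for each fixed $k$. Thus the expected norm and the expected normalized even moments of $\hat Y_I$ differ by $o(1)$ from those of its free model $T'_I$, uniformly in $I$.

We compare $T'_I$ with $T_I$. Let $\CS'$ and $\CS$ be their covariance maps. The matrix $\CS'(Z)-\CS(Z)$ comes from $\E x_{11}^2$, and its $(\alpha,\beta)$ entry is at most $P_{\alpha\beta}|Z_{\beta\alpha}|$ in absolute value. Its absolute row and column sums, and hence its norm, are at most $c^{-1/2}\|Z\|$. Replacing $Z$ by $(Z^{-1}+c^{-1/4})^{-1}\le Z$ in Lemma \ref{lehner}, we get $\big|\|T'_I\|-\|T_I\|\big|\le2c^{-1/4}$. The matrix-valued moments of $T_I$ obey the recursion
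\[
\mathsf m_0=1,\qquad\mathsf m_{k+1}=\hat A_I\mathsf m_k+\sum_{j=0}^{k-1}\CS(\mathsf m_j)\,\mathsf m_{k-1-j},
\]
and those of $T'_I$ obey it with $\CS'$. So each fixed normalized moment differs by $O(c^{-1/2})$.

In particular $\E\|\hat Y_I\|-\|T_I\|\to0$ uniformly in $I$. The norm $\|\hat Y_I\|$ is a $c^{-1/2}$-Lipschitz function of the entries of $X$. By Lemma \ref{conc}, the probability that one of these $n$ norms deviates from its mean by more than $\eta$ is at most $Cne^{-\eta\sqrt c/C}$. This is summable by assumption (c). The Borel-Cantelli lemma and \eqref{windows}, with $m\to\infty$, prove (i).

(ii) Let $I=I_n$ be any sequence of arcs of $mc$ points. Odd moments of $\hat Y_I$ and $T_I$ vanish, and $\|T_I\|$ is bounded. So the moment comparison above gives $\E\tr g(\hat Y_I)-\Tr g(T_I)=o(c)$ for $g\in C_c^\infty(\R)$. The function $c^{-1}\tr g(\hat Y_I)$ is $O(1/c)$-Lipschitz in the entries of $X$, so the same holds almost surely without the expectation. By (i), the spectra eventually lie in a fixed compact interval, and we may take $g$ to be a polynomial. All of this applies also to $Y^0=X/\sqrt c$ and $T(0)$.

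Put
\[
\Delta(g)=\big[\tr g(\hat Y)-\tr g(\hat Y^0)\big]-\big[\Tr g(T(A))-\Tr g(T(0))\big].
\]
For a polynomial $g$, only closed paths which visit $\hat J$ contribute to either bracket. The brackets are thus unchanged by compression to a suitable arc of $mc$ points, where $m$ depends on $K$ and the degree of $g$. Hence $\Delta(g)=o(c)$ almost surely. For $g\in C^1$, formula \eqref{interp} and its analogue for matrices give
\[
|\Delta(g)|\le2\tr|\hat A|\,\sup|g'|\le Cc\sup|g'|,
\]
where the supremum is over the compact interval above. Approximating $f$ by polynomials in $C^1$, we get $\Delta(f)=o(c)$. Finally $f(T(0))=0$, and $f(\hat Y^0)=0$ eventually by (i).
\end{proof}

\section{Appendix}\label{sec:app}

Here we state the results from the literature which were used above. Let $H=H_0+\sum_jH_j$ be a self-adjoint $m\times m$ random matrix, $m\ge2$, where $H_0$ is deterministic and the $H_j$ are independent, self-adjoint and centred. Its covariance map is $\CS(Z)=\E[(H-H_0)Z(H-H_0)]$. Write the Gaussian matrix with the same mean and covariance as $H_0+\sum_lg_lB_l$, with independent standard Gaussian $g_l$. The free model of $H$ is $H_{\rm free}=H_0\otimes1+\sum_lB_l\otimes\mathsf s_l$.

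\begin{lem}[Lehner \cite{Leh}; see (1.6) in \cite{BCSvH}]\label{lehner}
The upper edge of the spectrum of $H_{\rm free}$ equals
\[
\inf_{Z>0}\lambda_{\max}\big(H_0+Z^{-1}+\CS(Z)\big).
\]
\end{lem}

Let $\sigma^2=\|\E(H-H_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. Put $\bar R^2=\E\max_j\|H_j\|^2$ and $R_q^q=m^{-1}\sum_j\E\tr|H_j|^q$. The first estimate below combines \cite[Theorem 1.1]{BCSvH} with the spectrum universality theorem for unbounded summands in \cite[Section 2.2]{BvH}. The second combines \cite[Theorem 2.7]{BBvH} with the moment universality theorem in the same section of \cite{BvH}.

\begin{lem}\label{univ}
There is an absolute constant $C$ such that, if $C\bar R(\log m)^3\le\sigma$, then
\[
\big|\E\|H\|-\|H_{\rm free}\|\big|\le C\left(\sqrt{v\sigma}\,(\log m)^{3/4}+v(\log m)^{1/2}+\bar R^{1/6}\sigma^{5/6}\log m\right).
\]
Moreover, for every integer $k\ge1$,
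\[
\left|\big(m^{-1}\E\tr H^{2k}\big)^{1/2k}-\big(m^{-1}\Tr H_{\rm free}^{2k}\big)^{1/2k}\right|\le2k^{3/4}\sqrt{v\sigma}+Ck^2R_{4k}.
\]
\end{lem}

\begin{lem}[Lemma 4.4.3 of \cite{AGZ} and tensorization]\label{conc}
Let $f$ be a real $1$-Lipschitz function, for the Euclidean norm, of finitely many iid variables which satisfy the Poincar\'e inequality. Then $\Pb(|f-\E f|>r)\le Ce^{-r/C}$ for all $r>0$, where $C$ depends only on the constant in that inequality.
\end{lem}

\end{document}
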